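\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\bf Exact backward error and worst-case error analysis for a linear function of a least squares solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} Condition numbers describe the error in a linear function of a least squares solution only for infinitesimal perturbations. This paper treats perturbations of finite size. For the overdetermined full rank least squares problem and a scalar linear function, we prove an exact formula for the backward error in the Frobenius norm. Its square is the supremum of a concave function of one variable, the sum of two eigenvalues of a rank-one modification of $AA^\top$. This gives the exact range of the linear function over all perturbations of any given size below the smallest singular value of $A$. For the indefinite least squares problem with rational data, the worst-case error in the 2-norm or $\infty$-norm can be computed in polynomial time below the distance to ill-posedness. Up to $1/24$ of that distance, the first two Taylor terms determine the worst-case error within absolute constant factors, while the first term alone does not. Componentwise perturbations behave differently. Even for least squares problems with mixed condition number $2$, it is NP-hard to tell whether every perturbation of size $\eps\le10^{-3}$ causes an error at most $3\eps$, or some perturbation of size $2^{-N}$ causes an error at least $2^N$, where $N$ is given in unary.
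\end{quote}

{\small {\bf Keywords:} Least squares; indefinite least squares; normwise backward error; finite perturbation; partial condition number; componentwise perturbation; NP-hardness.}

\section{Introduction}

Let $A\in\R^{m\times n}$ and $b\in\R^m$, where $m>n$ throughout the paper. The indefinite least squares (ILS) problem is
\begin{equation}\label{eq:ILS}
\min_x\,(b-Ax)^\top\Sigma(b-Ax),\qquad \Sigma=\diag(I_p,-I_q),\quad p+q=m .
\end{equation}
The case $q=0$ is the ordinary least squares (LS) problem. We assume that
\begin{equation}\label{eq:pd}
M=A^\top\Sigma A\ \mbox{ is positive definite.}
\end{equation}
Then $x=M^{-1}A^\top\Sigma b$ is the unique solution, and we write $r=b-Ax$. Algorithms and applications are given in \cite{BHP,CGS}.

A basic task of sensitivity analysis is to find how far a quantity of interest can move when the data are known to a given accuracy. The customary answer multiplies that accuracy by a condition number \cite{Higham}. It neglects higher order terms, so it is not a bound. Wedin's theorem \cite{Wedin} is a rigorous bound for LS, but it concerns the whole vector $x$ and may greatly overestimate the error in one component.

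For this reason linear functions $L^\top x$, with $L\in\R^{n\times k}$, have been studied separately. Their normwise condition numbers were found by Arioli, Baboulin and Gratton \cite{ABG} for LS and by Li and Wang \cite{LiWang} for ILS. For mixed and componentwise condition numbers see \cite{BG,CDW,DZ}. All of these are first order quantities. For ILS, Grcar \cite{Grcar} showed that cancellation can make the simple first order bound of \cite{BHP} an arbitrarily large overestimate. Finite perturbations of one LS coefficient were considered by Li, Lai and Cui \cite{LLC}. They found the optimal added row, and for rank-one changes of $A$ they gave a method that converges to a critical point.

Backward errors have been studied for the whole vector $x$. Wald\'en, Karlson and Sun \cite{WKS} expressed the LS backward error through the smallest eigenvalue of a rank-one modification of $AA^\top$, and Hallman \cite{Hallman} recently gave a variational form of it. Diao and Zhou \cite{DZ}, whose paper is our starting point, derived for ILS a linearization estimate of the backward error of $x$ and condition numbers of $L^\top x$. What connects these two subjects at finite perturbation size is the backward error of $L^\top x$ itself.

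Fix a weight $0<\theta<\infty$, put $\Delta=[\Delta A,\ \theta\Delta b]$, and let $\tilde x$ be the solution for the data $A+\Delta A$, $b+\Delta b$. The distance to ill-posedness $\rho$ is the least $\|\Delta A\|_F$ for which $A+\Delta A$ violates \eqref{eq:pd}. For LS it is the smallest singular value $\sigma_n$ of $A$. We study the backward error and the worst-case error
\begin{align}
\mu_L(z)&=\inf\{\|\Delta\|_F:\ A+\Delta A\mbox{ satisfies \eqref{eq:pd} and }L^\top\tilde x=z\},\\
\omega_L(\eps)&=\max\{\|L^\top(\tilde x-x)\|:\ \|\Delta\|_F\le\eps\},\qquad 0<\eps<\rho .\label{eq:omega}
\end{align}

Our first objective is to find these quantities exactly for LS and a scalar function $\ell^\top x$. Theorem \ref{thm:back} gives the backward error, and Theorem \ref{thm:range} gives the range of $\ell^\top\tilde x$ for every $\eps<\sigma_n$. As far as we know, neither was available before. Corollary \ref{cor:wedin} deduces the best possible bound of Wedin's type in the Frobenius norm.

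Our second objective is ILS with an arbitrary $L$. Here we do not have an eigenvalue formula. We prove that, for rational data and the 2-norm or $\infty$-norm, $\omega_L(\eps)$ can be computed in polynomial time (Theorem \ref{thm:poly}). We also prove that for $\eps\le\rho/24$ it is determined, within absolute constant factors, by the condition number and one second order coefficient (Theorem \ref{thm:second}).

Our third objective is componentwise perturbations. Exact componentwise error bounds are NP-hard to compute already for square linear systems \cite{RK}. There, however, a theorem of Rump \cite{Rump} locates within a factor $O(n)$ the perturbation size at which a given error first occurs. Theorem \ref{thm:hard} shows that for LS this is NP-hard even with exponential slack in both the perturbation size and the error.

Section \ref{sec:back} proves the backward error formula. Section \ref{sec:worst} treats worst-case errors, first normwise and then componentwise. Section \ref{sec:ex} gives an example, and Section \ref{sec:con} concludes. The norm in \eqref{eq:omega} is specified where it is used. Other unmarked norms are 2-norms.

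\section{Normwise backward error for a linear function of the LS solution}\label{sec:back}

In this section $q=0$, $\ell\in\R^n$ is a unit vector and $\zeta\in\R$. Put
\[
d(\tau)=1+2\zeta\tau-\tau^2/\theta^2,\qquad h(\tau)=A\ell+\tau b .
\]
The set $\mathcal T=\{\tau:d(\tau)>0\}$ is a bounded open interval containing $0$. On it we define
\begin{equation}\label{eq:H}
H(\tau)=AA^\top-\frac{h(\tau)h(\tau)^\top}{d(\tau)},\qquad
\phi(\tau)=\lambda_n(H(\tau))+\lambda_m(H(\tau)),
\end{equation}
where eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_m$. Interlacing with the eigenvalues of $AA^\top$ gives
\begin{equation}\label{eq:inter}
\lambda_m(H)\le0\le\lambda_n(H)\le\sigma_n^2,\qquad \lambda_i(H)=0\quad(n<i<m).
\end{equation}

\begin{theorem}\label{thm:back}
For a full rank LS problem with $m>n$, the function $\phi$ is concave and
\[
\mu_\ell(\zeta)^2=\sup_{\tau\in\mathcal T}\phi(\tau).
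\]
The supremum is attained if $b$ is not a multiple of $A\ell$.
\end{theorem}

After an orthogonal change of the unknowns we may take $\ell=e_n$. Write
\[
A=[B,\ a],\qquad W=[a,\ \theta b],\qquad
S=\begin{pmatrix}2\zeta&-\theta^{-1}\\-\theta^{-1}&0\end{pmatrix},
\]
and let $\mathcal P$ be the set of orthogonal projectors of rank $m-n+1$ in $\R^m$. The first step replaces the $n-1$ unspecified components of the solution by a projector.

\begin{lemma}\label{lem:proj}
We have
\begin{equation}\label{eq:primal}
\mu_\ell(\zeta)^2=\inf\bigl\{\|PB\|_F^2+\|\tilde W-W\|_F^2:\ P\in\mathcal P,\ \tilde W\in\R^{m\times2},\ \Tr(P\tilde WS\tilde W^\top)=0\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
With $\tilde W=[\tilde a,\ \theta\tilde b]$, the constraint reads $\tilde a^\top P\tilde b=\zeta\,\tilde a^\top P\tilde a$. Let $[\tilde B,\ \tilde a]$ have full rank, and let $P$ project onto the orthogonal complement of the range of $\tilde B$. Eliminating the first $n-1$ unknowns gives the Frisch--Waugh formula
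\begin{equation}\label{eq:FW}
\tilde x_n=\tilde a^\top P\tilde b\,/\,\tilde a^\top P\tilde a .
\end{equation}
Moreover $\|PB\|_F=\|P(\tilde B-B)\|_F\le\|\tilde B-B\|_F$. This proves ``$\ge$'' in \eqref{eq:primal}.

Conversely, let $(P,\tilde W)$ be feasible. If $P\tilde a=0$, choose a unit vector $u$ in the range of $P$ with $u^\top\tilde b=0$, which is possible since $P$ has rank at least $2$. Replace $\tilde a,\tilde b$ by $\tilde a+\delta u$, $\tilde b+\zeta\delta u$ with an arbitrarily small $\delta>0$. The constraint still holds, so we may assume $P\tilde a\ne0$. Arbitrarily close to $(I-P)B$ there are matrices $\tilde B$ whose range is $\ker P$. For these, $[\tilde B,\ \tilde a]$ has full rank and \eqref{eq:FW} gives $\tilde x_n=\zeta$. This proves ``$\le$''.
\end{proof}

Problem \eqref{eq:primal} is not convex. It has no duality gap because the minimizers of its Lagrangian form a connected set. Connectedness is used in a similar way to prove convexity of numerical ranges; see \cite{GJK}.

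\begin{proof}[Proof of Theorem \ref{thm:back}]
Consider
\[
\mathcal L_\tau(P,\tilde W)=\|PB\|_F^2+\|\tilde W-W\|_F^2+\tau\Tr(P\tilde WS\tilde W^\top).
\]
The matrix $Z=I+\tau S$ has determinant $d(\tau)$ and $(2,2)$ entry $1$. For $\tau\in\mathcal T$ it is therefore positive definite, and
\[
Z^{-1}=e_2e_2^\top+\frac1{d(\tau)}\binom{1}{\tau/\theta}\binom{1}{\tau/\theta}^{\!\top},
\qquad\mbox{so}\qquad H(\tau)=BB^\top+W(I-Z^{-1})W^\top .
\]
For fixed $P$, the minimum of $\mathcal L_\tau$ is attained at $\tilde W_P=(I-P)W+PWZ^{-1}$ and equals $\Tr(PH(\tau))$. By Ky Fan's principle and \eqref{eq:inter},
\begin{equation}\label{eq:dual}
\min_{P,\tilde W}\mathcal L_\tau(P,\tilde W)=\min_{P\in\mathcal P}\Tr(PH(\tau))=\sum_{i=n}^m\lambda_i(H(\tau))=\phi(\tau).
\end{equation}
Thus $\phi$ is a minimum of affine functions of $\tau$, and is concave. Also $\phi(0)=0$, and $\phi(\tau)\le\mu_\ell(\zeta)^2$ by Lemma \ref{lem:proj}.

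Suppose that $b$ is not a multiple of $a$. Then $h(\tau)$ never vanishes, so $\phi\to-\infty$ at both ends of $\mathcal T$. Hence $\phi$ has a maximizer $\tau_*\in\mathcal T$. Let $\mathcal P_*$ be the set of minimizing projectors in \eqref{eq:dual} at $\tau_*$. The range of such a projector is the sum of all eigenspaces of $H(\tau_*)$ for eigenvalues below $\lambda_n$ and an arbitrary subspace, of a fixed dimension, of the eigenspace for $\lambda_n$. So $\mathcal P_*$ is a real Grassmann manifold, possibly a point. In particular it is connected.

By Danskin's theorem \cite{Danskin}, the right and left derivatives of $\phi$ at $\tau_*$ are the minimum and the maximum of $\Tr(PH'(\tau_*))$ over $\mathcal P_*$. The first is nonpositive and the second is nonnegative. By connectedness, some $P\in\mathcal P_*$ satisfies
\begin{equation}\label{eq:stat}
0=\Tr(PH'(\tau_*))=\Tr(PWZ^{-1}SZ^{-1}W^\top)=\Tr(P\tilde W_PS\tilde W_P^\top).
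\end{equation}
The pair $(P,\tilde W_P)$ is then feasible in \eqref{eq:primal} with value $\phi(\tau_*)$. Hence $\mu_\ell(\zeta)^2=\phi(\tau_*)$.

If $b$ is a multiple of $a$, take vectors $b_j\to b$ that are not. Let $\phi_j$ be the corresponding functions and $\tau_j$ their maximizers. We may assume $\tau_j\to\bar\tau$. Since $\mu_\ell(\zeta)$ is the distance from $[A,\ \theta b]$ to a fixed set, it is continuous in $b$, and so $\phi_j(\tau_j)\to\mu_\ell(\zeta)^2$. For $0<t<1$ we have $t\bar\tau\in\mathcal T$, and concavity gives $\phi_j(t\tau_j)\ge t\phi_j(\tau_j)$. Therefore $\phi(t\bar\tau)\ge t\mu_\ell(\zeta)^2$. Let $t\to1$.
\end{proof}

The proof also gives an optimal perturbation. If the supremum is attained and $\mu_\ell(\zeta)<\sigma_n$, then with $P$ from \eqref{eq:stat} we may take
\[
\Delta A=-PA+\frac{Ph(\tau_*)\,\ell^\top}{d(\tau_*)},\qquad
\Delta b=\frac{\tau_*\,Ph(\tau_*)}{\theta^2\,d(\tau_*)} .
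\]

\section{Worst-case errors for LS and ILS}\label{sec:worst}

\subsection{Exact expressions for LS}

Let $q=0$, so that $M=A^\top A$. For a unit vector $\ell$ put
\[
\eta^2=\|x\|^2+\theta^{-2},\qquad
F(s,\nu)=\nu\,(x+s\ell)^\top(M-\nu I)^{-1}(x+s\ell)-\frac{\|r\|^2}{\nu}.
\]
In this subsection we also allow $\theta=\infty$, which means that only $A$ is perturbed.

\begin{theorem}\label{thm:range}
For a full rank LS problem with $m>n$ and every $0<\eps<\sigma_n$,
\begin{equation}\label{eq:range}
\max_{\|\Delta\|_F\le\eps}\ell^\top(\tilde x-x)
=\inf_{s>0,\ \eps^2<\nu<\sigma_n^2}\ \frac{\eta^2+\max\{F(s,\nu),\,F(s,\eps^2-\nu)\}}{2s}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\theta<\infty$ and denote the left side by $\omega^+$. It is positive. Fix $\zeta>\ell^\top x$. The solution is continuous on the ball $\|\Delta\|_F<\sigma_n$, and smaller closed balls are compact and connected. Hence $\zeta-\ell^\top x>\omega^+$ if and only if $\mu_\ell(\zeta)>\eps$. By Theorem \ref{thm:back}, this holds if and only if $\phi(\tau)>\eps^2$ for some $\tau\in\mathcal T$.

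Such a $\tau$ is positive. Indeed, take $\tilde W=W$ and the projector $P\in\mathcal P$ with $PB=0$ in \eqref{eq:dual}. By \eqref{eq:FW} this gives $\phi(\tau)\le2\tau(\zeta-\ell^\top x)\|Pa\|^2$.

By \eqref{eq:inter}, $\phi(\tau)>\eps^2$ means that some $\nu\in(\eps^2,\sigma_n^2)$ satisfies $\lambda_n(H)>\nu$ and $\lambda_m(H)>\eps^2-\nu$. Equivalently, for both $\alpha=\nu$ and $\alpha=\eps^2-\nu$, the matrix $H-\alpha I$ has as many positive eigenvalues as $AA^\top-\alpha I$. Computing the inertia of
\[
\begin{pmatrix}AA^\top-\alpha I&h\\h^\top&d\end{pmatrix}
\]
from its two Schur complements, we see that for $d>0$ this is equivalent to
\begin{equation}\label{eq:sec}
d>h^\top(AA^\top-\alpha I)^{-1}h .
\end{equation}
For $\alpha=\eps^2-\nu<0$, inequality \eqref{eq:sec} implies $d>0$, so the restriction $\tau\in\mathcal T$ can be dropped. Since $h=A(\ell+\tau x)+\tau r$ and $A^\top r=0$, the right side of \eqref{eq:sec} equals $\|\ell+\tau x\|^2+\tau^2F(1/\tau,\alpha)$. With $s=1/\tau$, \eqref{eq:sec} becomes
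\[
\zeta-\ell^\top x>\frac{\eta^2+F(s,\alpha)}{2s}.
\]
So a positive number exceeds $\omega^+$ if and only if it exceeds the right side of \eqref{eq:range}. As $\omega^+>0$, the two are equal. Finally, as $\theta\to\infty$ both sides decrease to their values at $\theta=\infty$, the left side by compactness.
\end{proof}

Applying \eqref{eq:range} to $\pm\ell$ gives the exact interval filled by $\ell^\top\tilde x$. Applying it to the normalized columns of $L$ gives $\omega_L(\eps)$ in the $\infty$-norm. Every admissible pair $(s,\nu)$ gives a rigorous error bound. Once the SVD of $A$ is known and $x,\ell$ are expressed in its right singular vectors, a value of $F$ costs $O(n)$ operations. The same holds for the secular function in \eqref{eq:sec}, which determines $\phi$. Thus $\omega^+$ can be found by bisection on $\zeta$, with one concave maximization in $\tau$ at each step.

\begin{corollary}\label{cor:wedin}
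Under the assumptions of Theorem \ref{thm:range}, $\|\Delta\|_F\le\eps$ implies
\begin{equation}\label{eq:wedin}
\|\tilde x-x\|\le\frac{\eps^2\|x\|+\eps\sqrt{\sigma_n^2\|x\|^2+\|r\|^2+(\sigma_n^2-\eps^2)\theta^{-2}}}{\sigma_n^2-\eps^2}.
\end{equation}
If $Mx=\sigma_n^2x$, some such perturbation gives equality.
\end{corollary}

\begin{proof}
By continuity we may assume $r\neq0$. For $s_0>0$ put
\[
w=\|x\|+s_0,\qquad c=\frac{\eps^2w^2+\|r\|^2}{\sigma_n^2-\eps^2},\qquad
F_0(\alpha)=\frac{\alpha w^2}{\sigma_n^2-\alpha}-\frac{\|r\|^2}{\alpha}.
\]
The equation $F_0(\alpha)=c$ reads $(w^2+c)\alpha^2+(\|r\|^2-c\sigma_n^2)\alpha-\sigma_n^2\|r\|^2=0$. Its roots satisfy $\nu'<0<\nu<\sigma_n^2$ and $\nu+\nu'=\eps^2$. For any unit vector $\ell$, the intermediate value theorem gives $s\ge s_0$ such that $y=x+s\ell$ satisfies $y^\top(M-\nu I)^{-1}y=w^2/(\sigma_n^2-\nu)$. Then $F(s,\nu)=c$. The matrix
\[
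(\sigma_n^2-\nu')(M-\nu'I)^{-1}-(\sigma_n^2-\nu)(M-\nu I)^{-1}
\]
is positive semidefinite, so $F(s,\nu')\le F_0(\nu')=c$. Theorem \ref{thm:range} gives $\ell^\top(\tilde x-x)\le(\eta^2+c)/(2s_0)$. The minimum of this bound over $s_0$ is the right side of \eqref{eq:wedin}.

If $Mx=\sigma_n^2x$, choose $\ell$ with $M\ell=\sigma_n^2\ell$ and $x=\|x\|\ell$. Then $F(s_0,\cdot)=F_0$, which increases on $(-\infty,0)$ and on $(0,\sigma_n^2)$. So the above $\nu$ is optimal in \eqref{eq:range} for $s=s_0$, and equality follows.
\end{proof}

Hence \eqref{eq:wedin} is the best bound that depends only on $\sigma_n$, $\|x\|$, $\|r\|$, $\theta$ and $\eps$. Its derivative at $\eps=0$ is Gratton's condition number \cite{Gratton}.

\subsection{Computing the worst-case error for ILS}

Now let $q\ge0$ be arbitrary. We use the following result of Grigoriev and Pasechnik \cite{GP}. Let $Q_1,\dots,Q_j$ be rational polynomials of degree at most $2$ in any number of variables, and let $\Phi$ be a rational polynomial in $j$ variables. If $j$ and the degree of $\Phi$ are fixed, one can decide in polynomial time whether $\Phi(Q_1,\dots,Q_j)$ has a real zero.

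\begin{theorem}\label{thm:poly}
Let $A,b,L,\theta,\eps,z$ and $t>0$ be rational, with $0<\eps<\rho$. For the 2-norm and the $\infty$-norm, one can decide in polynomial time whether $\omega_L(\eps)\ge t$. One can also decide in polynomial time whether $\mu_L(z)\le\eps$.
\end{theorem}

\begin{proof}
Put $C=[A,\ \theta b]$ and let $\|\Delta\|_F\le\eps$. We claim that a unit vector $v=(\hat v,v_{n+1})\in\R^{n+1}$ is proportional to $(\tilde x,-\theta^{-1})$ if and only if
\begin{equation}\label{eq:uv}
(C+\Delta)v=\alpha\Sigma u,\qquad (C+\Delta)^\top u=\beta e_{n+1}
\end{equation}
for some unit vector $u$ and scalars $\alpha,\beta$. For necessity, take $u$ proportional to $\Sigma(C+\Delta)v$ and use the normal equations. If that vector vanishes, take any unit vector in $\ker(A+\Delta A)^\top$. Conversely, \eqref{eq:uv} implies $(A+\Delta A)^\top\Sigma(C+\Delta)v=0$. Since $\eps<\rho$, this forces $v_{n+1}\ne0$ and $\tilde x=-\hat v/(\theta v_{n+1})$.

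With $f=\alpha\Sigma u-Cv$ and $g=\beta e_{n+1}-C^\top u$, equations \eqref{eq:uv} read $\Delta v=f$ and $\Delta^\top u=g$. They are solvable for $\Delta$ if and only if $u^\top f=v^\top g$. The solution of least Frobenius norm is then $fv^\top+ug^\top-(u^\top f)uv^\top$. So, in the 2-norm, $\omega_L(\eps)\ge t$ if and only if the system
\begin{gather*}
\|u\|^2=\|v\|^2=1,\qquad \alpha\,u^\top\Sigma u=\beta v_{n+1},\qquad \|f\|^2+\|g\|^2-(u^\top f)^2\le\eps^2,\\
\|L^\top(\hat v+\theta v_{n+1}x)\|^2-t^2\theta^2v_{n+1}^2\ge0
\end{gather*}
is solvable. Turn the two inequalities into equations with squared slack variables, and add the squares of all equations. The result is a polynomial of fixed degree in twelve polynomials of degree at most $2$. These are the two squared slacks, the left side of the last inequality, and
\[
\alpha,\quad\|u\|^2,\quad\|v\|^2,\quad u^\top\Sigma u,\quad\beta v_{n+1},\quad u^\top Cv,\quad u^\top\Sigma Cv,\quad\|Cv\|^2,\quad\|g\|^2 .
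\]
Hence the quoted result applies. For the $\infty$-norm, treat each column of $L$ separately. For $\mu_L(z)$, replace the last inequality by $\|L^\top\hat v+\theta v_{n+1}z\|^2=0$.
\end{proof}

Bisection now gives $\omega_L(\eps)$ to any prescribed number of bits. The degree of the polynomial is large, and we do not propose this as a numerical method.

\subsection{A second order estimate for ILS}

Expand $\tilde x=x+x^{(1)}+x^{(2)}+\cdots$ in terms homogeneous in $\Delta$. The normal equations give
\begin{align*}
x^{(1)}&=M^{-1}\bigl(\Delta A^\top\Sigma r+A^\top\Sigma(\Delta b-\Delta A\,x)\bigr),\\
x^{(2)}&=M^{-1}\bigl(\Delta A^\top\Sigma(\Delta b-\Delta A\,x-Ax^{(1)})-A^\top\Sigma\Delta A\,x^{(1)}\bigr).
\end{align*}
Use any norm $\|\cdot\|_G$ on $\R^k$ in \eqref{eq:omega}, and put $\kappa_j=\max_{\|\Delta\|_F\le1}\|L^\top x^{(j)}\|_G$. Then $\kappa_1$ is the absolute condition number of $L^\top x$.

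\begin{theorem}\label{thm:second}
There are absolute constants $c_1,c_2,c_3>0$ such that, for every ILS problem satisfying \eqref{eq:pd}, every $L$, and $\|\Delta\|_F\le\eps\le\rho/24$,
\begin{gather}
\|L^\top(\tilde x-x-x^{(1)}-x^{(2)})\|_G\le c_1\frac{\eps}{\rho}\,(\kappa_1\eps+\kappa_2\eps^2),\label{eq:rem}\\
c_2(\kappa_1\eps+\kappa_2\eps^2)\le\omega_L(\eps)\le c_3(\kappa_1\eps+\kappa_2\eps^2).\label{eq:two}
\end{gather}
\end{theorem}

The difficulty is that $\kappa_1$ and $\kappa_2$ may be small through cancellation, as $\kappa_1$ is in \cite{Grcar}. The next lemma shows that cancellation in these two terms forces cancellation in all later ones. We have not tried to optimize the constants, which are large.

\begin{lemma}\label{lem:taylor}
Let $R$ be a real symmetric $2\times2$ block matrix with $\|R_{11}\|=\|R_{22}\|=1$ and $\|R_{12}\|\le1$. For real vectors $u,v$ put
\[
D=D(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad f(X)=u^\top D(I+RD)^{-1}v=\sum_{j\ge1}f_j(X),
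\]
where $f_j$ is homogeneous of degree $j$. Then $k_j=\max_{\|X\|_F\le1}|f_j(X)|$ satisfies $k_j\le2005\cdot6^j(k_1+k_2)$.
\end{lemma}

\begin{proof}
We may assume that $u=(u_1,u_2)$ and $v=(v_1,v_2)$ are unit vectors. Note that
\[
\|R\|\le2,\qquad k_1=\|u_1v_2^\top+v_1u_2^\top\|_F,\qquad f_2=-u^\top DRDv .
\]
By Cauchy's estimate, it suffices to prove $|f(X)|\le2005(k_1+k_2)$ when $X$ is a complex multiple of a real matrix and $\|X\|_F\le1/6$. For such $X$, the vector $y=D(I+RD)^{-1}v$ has $\|y\|\le1/4$, and $f=u^\top y$. The bound is thus clear if $k_1+k_2\ge1/20$. Assume $k_1+k_2<1/20$.

We first show that $\|v_1\|,\|v_2\|\ge1/20$. Suppose $\|v_1\|<1/20$. Then $\|u_1\|\|v_2\|\le k_1+\|v_1\|$ gives $\|u_1\|\le3/20$. Let $w$ be a unit eigenvector of $R_{11}$ with eigenvalue $\pm1$. Let $w'$ be a unit vector bisecting the smaller angle between the lines through $u_2$ and $v_2$. Then
\[
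k_2\ge|f_2(ww'^\top)|\ge\tfrac12\|u_2\|\|v_2\|-2(\|u_1\|+\|v_1\|)\ge0.49-0.4>1/20,
\]
a contradiction. The argument for $v_2$ is symmetric.

Let $J=\diag(I,-I)$, so that $JD=-DJ$, and let $\mathcal H$ be the hyperplane orthogonal to $Jv$. The adjoint of the map $X\mapsto D(X)v$ is $z\mapsto z_1v_2^\top+v_1z_2^\top$. It annihilates $Jv$. For $z\in\mathcal H$ we have $z_1^\top v_1=z_2^\top v_2$, and therefore
\[
\|z_1v_2^\top+v_1z_2^\top\|_F^2=\|z_1\|^2\|v_2\|^2+\|v_1\|^2\|z_2\|^2+2(z_1^\top v_1)^2\ge\|z\|^2/400 .
\]
This has two consequences. First, if $u=\alpha Jv+u'$ with $u'\in\mathcal H$, then $\|u'\|\le20k_1$. Second, every $z\in\mathcal H$ equals $D(X')v$ for some real $X'$ with $\|X'\|_F\le20\|z\|$. The symmetric part of $JR$ is $Q=\diag(R_{11},-R_{22})$, so $f_2=\alpha(Dv)^\top Q(Dv)-u'^\top DRDv$. Evaluating at $X'$ gives
\begin{equation}\label{eq:Q}
|\alpha z^\top Qz|\le400(k_2+40k_1)\|z\|^2\qquad(z\in\mathcal H).
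\end{equation}
Since $Q$ is real symmetric, \eqref{eq:Q} also holds on the complex span of $\mathcal H$.

Now let $\tilde v=(I+RD)^{-1}v=v-Ry$. As $JD$ is skew-symmetric, $\tilde v^\top Jy=\tilde v^\top JD\tilde v=0$. Hence $\chi=v^\top Jy$ satisfies $\chi=y^\top Qy$. Write $y=z+\chi Jv$, with $z$ in the complex span of $\mathcal H$. Then
\[
\chi=z^\top Qz+\chi\,(Jv)^\top Q(y+z).
\]
Because $\|z\|\le\|y\|\le1/4$, it follows that $|\chi|\le2|z^\top Qz|$. By \eqref{eq:Q},
\[
|f|\le|\alpha\chi|+|u'^\top y|\le50(k_2+40k_1)+5k_1\le2005(k_1+k_2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}]
Put $\beta=\|M^{-1}\|$, $\gamma=\|AM^{-1}A^\top\|$ and $\rho_0=(\beta\gamma)^{-1/2}$. We first show that $\rho\le2\rho_0$. For $y\ne0$, split $Ay=(y_+,y_-)$ according to $\Sigma$. A rank-one change of $A$ that shortens $y_+$ to the length of $y_-$ destroys \eqref{eq:pd}. Hence
\[
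\rho\le\frac{\|y_+\|-\|y_-\|}{\|y\|}\le\frac{y^\top My}{\|Ay\|\,\|y\|}.
\]
Let $w_1,w_2$ be leading right singular vectors of $AM^{-1/2}$ and $M^{-1/2}$, with $c=w_1^\top w_2\ge0$. For $y=M^{-1/2}(w_1+w_2)$ we have $y^\top My=2(1+c)$, $\|Ay\|\ge\sqrt\gamma(1+c)$ and $\|y\|\ge\sqrt\beta(1+c)$. So $\rho\le2\rho_0$.

The vector $(\Sigma r,x)$ solves the augmented system with right-hand side $(b,0)$ and matrix
\[
\mathcal K=\begin{pmatrix}\Sigma&A\\A^\top&0\end{pmatrix},\qquad
\mathcal K^{-1}=\begin{pmatrix}\Sigma(I-AM^{-1}A^\top\Sigma)&\Sigma AM^{-1}\\M^{-1}A^\top\Sigma&-M^{-1}\end{pmatrix}.
\]
A projector other than $0$ and $I$ has the same norm as its complement \cite{Szyld}. So the diagonal blocks of $\mathcal K^{-1}$ have norms $\gamma$ and $\beta$. The off-diagonal blocks have norm at most $\sqrt{\beta\gamma}$. Border $\mathcal K^{-1}$ by a zero last row and column, and call the result $R_0$. Put $v_0=(\Sigma r,x,-\theta^{-1})$, and let $\tilde v_0$ be the same vector for the perturbed problem. Subtracting the two augmented systems gives
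\[
\tilde v_0-v_0=-R_0D(\Delta)\tilde v_0 .
\]

Let $T=\diag(tI_m,t^{-1}I_{n+1})$ with $t^4=\beta/\gamma$. Then $TDT=D$, and $R=\rho_0TR_0T$ satisfies the hypotheses of Lemma \ref{lem:taylor}. For $\ell\in\R^n$ we obtain
\[
\ell^\top(\tilde x-x)=f(\Delta/\rho_0),\qquad\mbox{where}\quad u=-\rho_0TR_0(0,\ell,0),\quad v=Tv_0 .
\]
Take $\ell=Lw$, with $w$ of norm one in the dual of $\|\cdot\|_G$. Then $k_j\le\rho_0^j\kappa_j$. Since $\delta=\eps/\rho_0\le2\eps/\rho\le1/12$, Lemma \ref{lem:taylor} gives
\[
\sum_{j\ge3}k_j\delta^j\le4010\,(6\delta)^3(k_1+k_2)\le10^6\,\delta\,(\kappa_1\eps+\kappa_2\eps^2).
\]
Maximizing over $w$ proves \eqref{eq:rem} with $c_1=2\cdot10^6$, and hence the upper bound in \eqref{eq:two}.

As $x^{(1)}$ is odd and $x^{(2)}$ is even in $\Delta$, the maximum of $\|L^\top(x^{(1)}+x^{(2)})\|_G$ over the ball is at least $\max\{\kappa_1\eps,\kappa_2\eps^2\}$. So \eqref{eq:rem} gives the lower bound with constant $1/4$ when $\eps\le\rho/(4c_1)$. The general case follows from $\omega_L(\eps)\ge\omega_L(6\eps/c_1)$.
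\end{proof}

\subsection{Componentwise perturbations}

For an LS problem with $x\neq0$ define
\[
\omega_c(\eps)=\max\bigl\{\|\tilde x-x\|_\infty/\|x\|_\infty:\ |\Delta A|\le\eps|A|,\ |\Delta b|\le\eps|b|\bigr\},
\]
provided that all these perturbed matrices have full rank. The limit of $\omega_c(\eps)/\eps$ as $\eps\to0$ is the mixed condition number of \cite{CDW,DZ}.

\begin{theorem}\label{thm:hard}
Let the input be an integer $N\ge10$, written in unary, and a rational LS problem. Assume that $\|x\|_\infty=1$, that the mixed condition number equals $2$, and that $A+\Delta A$ has full rank whenever $|\Delta A|\le10^{-3}|A|$. It is NP-hard to distinguish between the cases
\[
{\rm(i)}\quad\omega_c(\eps)\le3\eps\ \mbox{ for all }\eps\le10^{-3},\qquad\qquad
{\rm(ii)}\quad\omega_c(2^{-N})\ge2^N .
\]
\end{theorem}

\begin{proof}
Let ${\rm mc}$ be the size of a maximum cut of a graph, with parallel edges allowed. By H\aa stad's gap reduction \cite{Hastad}, it is NP-hard to distinguish ${\rm mc}\ge k_0$ from ${\rm mc}\le0.95k_0$, given the graph and $k_0\ge1$. Reductions from this problem to interval problems go back to \cite{PR}. Take $N\ge10$ at least the size of the graph, and put $K=2^N$. Throughout, $\eps\le10^{-3}$.

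\emph{Step 1: a gate.} A gate consists of two unknowns $v,v'$ and three equations
\[
G\binom{v}{v'}\approx\begin{pmatrix}0\\2f\\0\end{pmatrix},\qquad
G=\begin{pmatrix}K^2&-K^2\\K&-K\\1&0\end{pmatrix}.
\]
Its output is $v$. Its input $f$ is either the constant $1$ or a linear combination of outputs of earlier gates. For the moment, solve the perturbed gates one after another in the LS sense. Then $v=t\tilde f$, where $t=2(\tilde G^\dagger)_{12}$ and $\tilde f$ is the input with perturbed coefficients. We need three facts.
\begin{enumerate}
\item[(a)] Always $|t|\le1/(1-\eps)$. Indeed, $\tilde G_{31}t/2=(\tilde G\tilde G^\dagger)_{32}$ is an off-diagonal entry of an orthogonal projector, so it has modulus at most $1/2$.
\item[(b)] If only $G_{21}$ is changed, to $K+\delta$, then eliminating $v-v'$ gives $t=2K^2\delta/(K^2+1+K^2\delta^2)$. So $t=0$ without perturbation. Relative perturbations of size $2^{-N}$ give both values $\pm t_*$, where $t_*=2K^2/(2K^2+1)>0.999$.
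\item[(c)] Always $|t|\le18K^2\eps$. Indeed, the first and third rows show that $\|\tilde G^\dagger\|\le2$. Now use $\|G\|_F\le1.5K^2$ and Wedin's inequality $\|\tilde G^\dagger-G^\dagger\|\le\sqrt2\,\|\tilde G^\dagger\|\|G^\dagger\|\|\tilde G-G\|$ for matrices of full column rank \cite{Wedin}.
\end{enumerate}

\emph{Step 2: a circuit.} The first gate has input $1$ and output $z_0$. It is followed by $T=200N$ stages. Stage $s$ has a gate $y_i$ with input $z_{s-1}$ for each vertex $i$, and a gate $c_e$ with input $y_i-y_j$ for each edge $e=ij$. It ends with a gate $z_s$ whose input is $\frac{25}{49k_0}\sum_ec_e$. By (c), $z_T=O(\eps^2)$ as $\eps\to0$.

If ${\rm mc}\ge k_0$, use (b). Choose the signs of the $y_i$ according to a maximum cut, and make every $c_e$ and $z_s$ nonnegative. Then $z_s\ge\frac{50}{49}t_*^3z_{s-1}\ge1.01z_{s-1}$. Hence
\begin{equation}\label{eq:yes}
z_T\ge t_*4^N\ge2^N+1\quad\mbox{for some perturbation of size }2^{-N}.
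\end{equation}

If ${\rm mc}\le0.95k_0$, consider any perturbation of size $\eps$ and put $\lambda=(1+\eps)/(1-\eps)$. By (a), $|y_i|\le Y:=\lambda|z_{s-1}|$. Convexity gives $\sum_e|y_i-y_j|\le2Y{\rm mc}$. There are at most $2\,{\rm mc}$ edges, so (a) also gives $\sum_e|c_e|\le2Y{\rm mc}\,(1+2\eps)/(1-\eps)$. Therefore
\[
|z_s|\le\frac{50}{49}\cdot0.95\cdot\lambda^2\,\frac{1+2\eps}{1-\eps}\,|z_{s-1}|\le0.98\,|z_{s-1}| .
\]
By (c), $|z_0|\le20K^2\eps$. Hence
\begin{equation}\label{eq:no}
|z_T|\le2^{-5N}\cdot20K^2\eps\le\eps\quad\mbox{for every perturbation of size }\eps .
\end{equation}

\emph{Step 3: one LS problem.} We use the method of weighting \cite{VanLoan}. Collect all gate equations in a block lower triangular system $\mathcal A\xi\approx\mathbf b$. Its entries depend on the vector $\pi$ of relative perturbations, with $\|\pi\|_\infty\le10^{-3}$. The diagonal blocks are the matrices $\tilde G$, so $\mathcal A$ always has full rank. Multiply block row $i$ by $w^i$, where $w>0$. After division of their $j$th block by $w^{2j}$, the normal equations become
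\begin{equation}\label{eq:w}
\mathcal A_w^\top(\mathcal A\xi-\mathbf b)=0,
\end{equation}
where $\mathcal A_w$ is block lower triangular with blocks $w^{2(i-j)}\mathcal A_{ij}$. Denote the solution by $\xi(w,\pi)$. Equation \eqref{eq:w} is polynomial in $w$, and at $w=0$ it defines the sequential solution of Steps 1 and 2.

The matrix $\mathcal A_0^\top\mathcal A$ is block triangular, and the inverses of its diagonal blocks have norm at most $4$. So its inverse has norm at most $2^{{\rm poly}(N)}$, uniformly in $\pi$. By the Neumann series, the same holds for $\mathcal A_w^\top\mathcal A$ when $w\le2^{-{\rm poly}(N)}$. Differentiating \eqref{eq:w}, we obtain a number $\Gamma=2^{{\rm poly}(N)}$, with a fixed polynomial, that bounds the $\infty$-norms of $\xi$, $\partial_w\xi$, $\partial_\pi\xi$ and $\partial_w\partial_\pi\xi$ for $0\le w\le1/\Gamma$.

Take $w=1/\Gamma$. The unknown $z_T$ of the weighted problem then has modulus at most $1$ at $\pi=0$. Its change under a perturbation of size $\eps$ differs from the sequential value of $z_T$ by at most $\Gamma w\eps=\eps$. Multiply all other columns by $\Gamma$. The other unknowns then have modulus at most $1$ and change by at most $\eps$. Row and column scalings do not affect componentwise relative perturbations. Finally, append a new unknown $x_0$ with the single equation $x_0=1$. Its largest change is $2\eps/(1-\eps)$.

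The resulting problem is constructed in polynomial time and has $\|x\|_\infty=1$. Its mixed condition number is $2$, because the sequential value of $z_T$ is $O(\eps^2)$. Now \eqref{eq:no} gives case (i), and \eqref{eq:yes} gives case (ii).
\end{proof}

In this construction, the least componentwise perturbation that increases the unknown $z_T$ by $1$ is at most $2^{-N}$ in case (ii) and at least $10^{-3}$ in case (i). So the componentwise backward error of one component is also NP-hard to approximate. Both conclusions apply to ILS, which contains LS.

Square systems are different. While $A+\Delta A$ stays nonsingular, $\tilde x_i=\zeta$ holds exactly when
\[
\begin{pmatrix}A+\Delta A&b+\Delta b\\e_i^\top&\zeta\end{pmatrix}
\]
is singular. A Perron root determines the componentwise distance of this matrix to singularity within the factor $(3+2\sqrt2)(n+1)$ \cite{Rump}. Taking $\zeta=x_i\pm1$ separates (i) from (ii) in polynomial time whenever $2^N>6000(n+1)$.

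\section{Numerical example}\label{sec:ex}

The following problem can be solved in closed form. Let $0<\sigma<1$, $\theta=\infty$, and
\[
A=\begin{pmatrix}1&0\\0&\sigma\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad\ell=e_1 .
\]
Then $x=0$, $\rho=\sigma$, $\kappa_1=1$ and $F(s,\nu)=\nu s^2/(1-\nu)-1/\nu$. In \eqref{eq:range}, $F(s,\nu)/s$ increases with $s$ and $F(s,\eps^2-\nu)/s$ decreases. With $\psi=\nu(\nu-\eps^2)$, they cross at $s^2=(1-\eps^2-\psi)/\psi$, where $F=1+\eps^2/\psi$. Minimizing over $\nu$ gives
\begin{equation}\label{eq:ex}
\omega_\ell(\eps)=\frac{\psi+\eps^2}{2\sqrt{\psi(1-\eps^2-\psi)}},\qquad
\psi=\min\Bigl\{\sigma^2(\sigma^2-\eps^2),\ \frac{\eps^2(1-\eps^2)}{1+\eps^2}\Bigr\}.
\end{equation}

\begin{table}[ht]
\centering
\caption{Rounded values of the closed formulas for $\sigma=10^{-6}$.}\label{tab}
\smallskip
\begin{tabular}{cccc}
\hline
$\eps/\rho$&first order term $\kappa_1\eps$&exact error \eqref{eq:ex}&bound \eqref{eq:wedin} for all of $x$\\
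\hline
$10^{-8}$&$10^{-14}$&$1.0\cdot10^{-14}$&$1.0\cdot10^{-2}$\\
$10^{-6}$&$10^{-12}$&$1.0\cdot10^{-12}$&$1.0$\\
$10^{-4}$&$10^{-10}$&$5.0\cdot10^{-9}$&$1.0\cdot10^{2}$\\
$10^{-2}$&$10^{-8}$&$5.0\cdot10^{-5}$&$1.0\cdot10^{4}$\\
\hline
\end{tabular}
\end{table}

In the last row of Table \ref{tab}, the condition number underestimates the error by a factor of $5000$. The optimal bound for the whole vector overestimates it by a factor of $2\cdot10^8$. If $\eps=\sigma^{3/2}$ and $\sigma\to0$, then $\eps/\rho\to0$ while $\omega_\ell(\eps)/(\kappa_1\eps)\to\infty$. The same holds for $\theta=1$, where $\kappa_1=\sqrt2$ and the error is at least \eqref{eq:ex}. So the term $\kappa_2\eps^2$ cannot be removed from \eqref{eq:two}, even if $1/24$ is replaced by a smaller constant.

\section{Concluding Remarks}\label{sec:con}

For a scalar linear function of the LS solution, we obtained exact formulas for the Frobenius-norm backward error and for the worst-case error at every perturbation size below $\sigma_n$. For ILS, we showed that the normwise worst-case error is computable in polynomial time, and that two Taylor terms determine its order of magnitude for $\eps\le\rho/24$. For componentwise perturbations, even a very rough estimate is NP-hard. We do not know whether a concave eigenvalue formula exists for $q>0$, or for LS when $1<k<n$ components are prescribed.

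\end{document}
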